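# THE THRESHOLD OF WEIGHTED ℓ₁ MINIMIZATION BY LEAST SQUARES AND COUNTING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Krishnaswamy, Oymak and Hassibi [1] found an explicit ratio $\alpha(\mathbf w)$ of Gaussian measurements to unknowns above which weighted $\ell_1$ minimization recovers a fixed non-uniformly sparse signal with high probability. We give a short, self-contained proof of their theorem. It holds for any number of blocks and any nonnegative weights that do not vanish on the whole support. One least squares computation reduces the probability of failure to a count of the entries of a Gaussian vector that survive soft thresholding. The law of large numbers then gives the threshold. No Gaussian comparison inequality or formula of integral geometry is used. The same proof gives exponential error bounds and shows that recovery fails with high probability at any fixed ratio below $\alpha(\mathbf w)$.

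***Index Terms*—** weighted $\ell_1$ minimization, Gaussian measurements, recovery threshold, polyhedral cones, soft thresholding

## 1. INTRODUCTION

A sparse vector $\mathbf s\in\mathbb R^n$ can often be found from $m<n$ linear measurements by minimizing the $\ell_1$ norm [2]. For a Gaussian measurement matrix, the required ratio $m/n$ is known precisely [3]. If some groups of coordinates are known to be sparser than others, one can lower this ratio by solving

$$\min_{\mathbf x}\ \sum_{j=1}^n\omega_j|x_j|\quad\text{subject to}\quad \mathbf{Ax}=\mathbf{As}\tag{1}$$

with weights $\omega_j$ that depend on the group. This program was analyzed through Grassmann angles in [4]. The main theorem of [1] (Theorem 4.2 there) gives an explicit sufficient ratio $\alpha(\mathbf w)$.

The shortest derivations of this ratio that we know each rest on a substantial general theorem. One route [1,6,7,8] uses Gordon's escape through a mesh [5]. The other [9] uses the conic kinematic formula together with concentration of intrinsic volumes.

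**Contributions:** We prove the theorem of [1] without either tool. We project an auxiliary Gaussian vector onto the cone of descent directions that lie in the null space of $\mathbf A$. The probability of landing in a given face of the descent cone is the same for every $m$ smaller than the dimension of that face. We may therefore take $m=0$, where the projection is soft thresholding. The formula of [1] then turns out to be the expected fraction of surviving coordinates. The only result we quote is the textbook optimality condition for a quadratic program.

What we offer is the proof. The threshold, its sharpness and the inequality in Theorem 3.1 are known or follow from known results [1,9]. Arguing face by face with rotation invariance is the approach of Amelunxen and Lotz [10] and Schneider [11]. The projection onto the weighted descent cone was computed by Díaz et al. [12]. Section 5 compares the arguments.

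Section 2 fixes the model. Section 3 proves the two general statements that we need, and Section 4 derives the threshold from them.

## 2. SIGNAL MODEL

**Definition 2.1 (Non-uniformly Sparse Signal [1,4])** *Split $\{1,\dots,n\}$ into blocks $K_1,\dots,K_u$ of sizes $\gamma_1n,\dots,\gamma_un$. A vector $\mathbf s$ has sparsity fractions $\beta_1,\dots,\beta_u\in[0,1]$ if exactly $\beta_i\gamma_in$ of its entries in $K_i$ are nonzero, for each $i$.*

Block $i$ receives a weight $w_i\ge0$, so that $\omega_j=w_i$ for $j\in K_i$. Rescaling the weights does not affect (1), so we take $\max_iw_i\le1$. We assume throughout that

$$c:=\sum_{i=1}^u\gamma_i\beta_iw_i^2>0,\tag{2}$$

which says that some nonzero entry of $\mathbf s$ has positive weight. Note that $c\le1$.

The signal is fixed, and $\mathbf A\in\mathbb R^{m\times n}$ has i.i.d. $\mathcal N(0,1)$ entries. Let $S$ be the support of $\mathbf s$. Negating columns of $\mathbf A$ preserves its law, so we may assume $s_j>0$ on $S$.

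We say that (1) *succeeds* if $\mathbf s$ is its unique minimizer, and *fails* otherwise. For fixed $\{\beta_i,\gamma_i,w_i\}$, the *recovery threshold* is the infimum of the ratios $m/n$ at which the probability of success tends to one as $n\to\infty$.

Below, $\mathbf g$ is a standard Gaussian vector in $\mathbb R^n$ independent of $\mathbf A$, and $Z$ is a standard Gaussian scalar.

## 3. MAIN THEOREMS

Let $\mathcal B\subset\mathbb R^n$ be finite, and put

$$C=\{\mathbf x:\ \mathbf b^T\mathbf x\le0\text{ for all }\mathbf b\in\mathcal B\}.$$

Call $\mathbf b\in\mathcal B$ *tight* at $\mathbf x\in C$ if $\mathbf b^T\mathbf x=0$. We use the Karush–Kuhn–Tucker conditions for linear constraints [13, §28] in the following form.

> A point $\mathbf x\in C\cap\ker\mathbf A$ is the point of that set nearest to $\mathbf g$ if and only if, for some $\boldsymbol\lambda\in\mathbb R^m$, the vector $\mathbf g-\mathbf x-\mathbf A^T\boldsymbol\lambda$ is a nonnegative combination of the vectors tight at $\mathbf x$.

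**Theorem 3.1 (Face Dimension Bound)** *Let $\mathbf p_0$ be the point of $C$ nearest to $\mathbf g$. Let $V$ be $n$ minus the rank of the vectors tight at $\mathbf p_0$. Then*

$$P(V>m)\ \le\ P\big(C\cap\ker\mathbf A\ne\{\mathbf 0\}\big)\ \le\ 2P(V>m).\tag{3}$$

*Proof.* Let $\mathbf p_m$ be the point of $C\cap\ker\mathbf A$ nearest to $\mathbf g$. If this cone is $\{\mathbf 0\}$, then $\mathbf p_m=\mathbf 0$. If it contains some $\mathbf v\ne\mathbf 0$, then, given $\mathbf A$, we have $\mathbf g^T\mathbf v>0$ with probability $1/2$. In that case a small positive multiple of $\mathbf v$ is closer to $\mathbf g$ than $\mathbf 0$ is, so $\mathbf p_m\ne\mathbf 0$. It therefore suffices to prove

$$P(\mathbf p_m\ne\mathbf 0)=P(V>m).\tag{4}$$

Fix $I\subseteq\mathcal B$. Let $F_I$ be the set of points of $C$ whose tight set is exactly $I$, and let $N_I$ be the cone generated by $I$. Put $L_I=I^\perp$, so that $F_I\subseteq L_I$ and $N_I\subseteq L_I^\perp$. In orthonormal coordinates adapted to $L_I\oplus L_I^\perp$, write $\mathbf g=(\mathbf g',\mathbf g'')$ and $\mathbf A=(\mathbf A',\mathbf A'')$. These four pieces are independent and standard Gaussian. By the optimality conditions, $\mathbf p_m\in F_I$ exactly when some $\mathbf x$ and $\boldsymbol\lambda$ satisfy

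$$\mathbf g'=\mathbf x+\mathbf A'^T\boldsymbol\lambda,\qquad\mathbf A'\mathbf x=\mathbf 0,\tag{5}$$

$$\mathbf x\in F_I,\qquad\mathbf g''-\mathbf A''^T\boldsymbol\lambda\in N_I,\tag{6}$$

and then $\mathbf p_m=\mathbf x$.

If $\dim L_I\le m$, then $\mathbf A'$ is almost surely injective, and (5) forces $\mathbf x=\mathbf 0$.

If $\dim L_I>m$, then $\mathbf A'$ almost surely has full row rank. Now (5) is a least squares problem, and it determines $\mathbf x$ and $\boldsymbol\lambda$ from $(\mathbf g',\mathbf A')$ alone. We examine the two conditions in (6).

- The residual $\mathbf x$ is the projection of $\mathbf g'$ onto $\ker\mathbf A'$. It is almost surely nonzero, and its law is invariant under orthogonal maps of $L_I$. So its direction is uniform, like that of $\mathbf g'$.
- Given $(\mathbf g',\mathbf A')$, the vector $\mathbf g''-\mathbf A''^T\boldsymbol\lambda$ has the law of $\sqrt{1+\|\boldsymbol\lambda\|_2^2}\;\mathbf g''$.

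Both $F_I$ and $N_I$ are invariant under positive scaling. Hence

$$P(\mathbf p_m\in F_I)=P(\mathbf g'\in F_I)\,P(\mathbf g''\in N_I)\qquad(0\le m<\dim L_I).\tag{7}$$

The right side does not involve $m$, so it equals $P(\mathbf p_0\in F_I)$. The sets $F_I$ partition $C$. Summing (7) over all $I$ with $\dim L_I>m$ gives (4). ∎

From now on, $\mathcal B$ consists of the vectors with $b_j=\omega_j$ on $S$ and $b_j=\pm\omega_j$ off $S$. Thus $C=\{\mathbf v:\varphi(\mathbf v)\le0\}$, where

$$\varphi(\mathbf v)=\max_{\mathbf b\in\mathcal B}\mathbf b^T\mathbf v=\sum_{j\in S}\omega_jv_j+\sum_{j\notin S}\omega_j|v_j|.$$

The following criterion is standard [1,4].

**Theorem 3.2 (Null Space Condition)** *Program (1) succeeds if and only if $C\cap\ker\mathbf A=\{\mathbf 0\}$.*

*Proof.* Moving from $\mathbf s$ to $\mathbf s+\mathbf v$ changes the objective by at least $\varphi(\mathbf v)$, and by exactly $\varphi(\mathbf v)$ when $\mathbf v$ is small. Since $\varphi$ is positively homogeneous, $\mathbf s$ is the unique minimizer if and only if $\varphi(\mathbf v)>0$ for every nonzero $\mathbf v\in\ker\mathbf A$. ∎

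## 4. ANALYSIS OF THE RECOVERY THRESHOLD

The matrix $\mathbf A$ plays no further role. It remains to locate $V$, which is a function of $\mathbf g$.

### 4.1. Bounds on $V$ by soft thresholding

For $t\ge0$, define $\mathbf x(t)$ by

$$x_j(t)=\begin{cases}g_j-t\omega_j,&j\in S,\\ \operatorname{sgn}(g_j)\,(|g_j|-t\omega_j)_+,&j\notin S.\end{cases}$$

We track two sums of independent terms:

$$H(t)=\varphi(\mathbf x(t))=\sum_{j\in S}\omega_j(g_j-t\omega_j)+\sum_{j\notin S}\omega_j(|g_j|-t\omega_j)_+,$$

$$M(t)=|S|+\#\{j\notin S:\ |g_j|>t\omega_j\}.$$

**Lemma 4.1** *For $t\ge0$, almost surely,*

$$H(t)>0\ \Rightarrow\ V\le M(t),\qquad\quad H(t)\le0\ \Rightarrow\ V\ge M(t)-1.$$

*Proof.* We may assume that no $g_j$ is zero. The function $H$ is continuous and nonincreasing, and it tends to $-\infty$ by (2). Let $T$ be the least $t\ge0$ with $H(t)\le0$, and put $\mathbf x=\mathbf x(T)$. Then $\mathbf x\in C$ and $T\varphi(\mathbf x)=0$.

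Comparing coordinates shows that $(\mathbf g-\mathbf x)^T\mathbf v\le T\varphi(\mathbf v)$ for all $\mathbf v$, with equality at $\mathbf v=\mathbf x$. Thus $(\mathbf g-\mathbf x)^T(\mathbf v-\mathbf x)\le0$ for all $\mathbf v\in C$, which means that $\mathbf x=\mathbf p_0$.

If $\varphi(\mathbf x)<0$, then $T=0$ and nothing is tight, so $V=n=M(T)$.

If $\varphi(\mathbf x)=0$, let $J=\{j\notin S:x_j=0\}$. This set has $n-M(T)$ elements, all of positive weight. The tight vectors agree with one another outside $J$, are nonzero on $S$ by (2), and take all sign patterns on $J$. Their rank is therefore $|J|+1$, so $V=M(T)-1$.

In both cases $M(T)-1\le V\le M(T)$. The lemma follows because $M$ is nonincreasing and $H(t)>0$ exactly when $t<T$. ∎

### 4.2. The threshold

We can now prove the main theorem of [1], together with its converse. We take the $\eta_i$ as unknowns. When $\beta_i<1$, this is equivalent to the substitution $\eta_i=\operatorname{erfinv}\frac{1-\theta_i}{1-\beta_i}$ used in [1].

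**Theorem 4.1** *Assume the model of Section 2, including (2). For $\eta_1,\dots,\eta_u\ge0$, put*

$$\theta_i=1-(1-\beta_i)\operatorname{erf}(\eta_i),\qquad\kappa=\Big(\sum_iw_i^2\gamma_i\theta_i\Big)^{-1},\qquad\mu=\sqrt{\tfrac2\pi}\sum_iw_i\gamma_i(1-\beta_i)e^{-\eta_i^2}.$$

***Step 1:*** *The following system has exactly one solution:*

$$\sqrt2\,\eta_i=w_i\kappa\mu\qquad(1\le i\le u).\tag{8}$$

***Step 2:*** *At this solution, define*

$$\alpha(\mathbf w)=\sum_i\gamma_i\Big\{(1-\beta_i)\Big(1+\frac{2\eta_i}{\sqrt\pi}e^{-\eta_i^2}-\operatorname{erf}(\eta_i)\Big)+\beta_i\Big\}-\kappa\mu^2.\tag{9}$$

*Then $\alpha(\mathbf w)=\sum_i\gamma_i\theta_i$. Moreover, for every $\epsilon>0$, with $\delta=\exp(-c^2\epsilon^2n/16)$:*

*(i) if $m\ge(\alpha(\mathbf w)+\epsilon)n$, then (1) fails with probability at most $4\delta$;*

*(ii) if $m\le(\alpha(\mathbf w)-\epsilon)n-1$, then (1) succeeds with probability at most $2\delta$.*

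*In particular, the recovery threshold equals $\alpha(\mathbf w)$.*

*Proof.* **The means.** For $a\ge0$, set

$$q_i(a)=\beta_i+(1-\beta_i)P(|Z|>a),\qquad\psi_i(a)=(1-\beta_i)\,\mathbb E(|Z|-a)_+-\beta_ia.$$

Then $\psi_i'=-q_i$, and direct integration gives

$$\psi_i(a)=(1-\beta_i)\sqrt{\tfrac2\pi}\,e^{-a^2/2}-a\,q_i(a).\tag{10}$$

Regard $\theta_i,\kappa,\mu$ as functions of $t\ge0$ through $\eta_i=tw_i/\sqrt2$, so that $\theta_i=q_i(tw_i)$. By (10),

$$\Theta(t):=\frac{\mathbb EM(t)}n=\sum_i\gamma_i\theta_i,\qquad\Psi(t):=\frac{\mathbb EH(t)}n=\sum_i\gamma_iw_i\psi_i(tw_i)=\mu-\frac t\kappa.$$

Their derivatives satisfy

$$\Theta'=-\mu\in[-1,0],\qquad\Psi'=-1/\kappa\le-c.\tag{11}$$

System (8) says precisely that $\eta_i=tw_i/\sqrt2$ with $t=\kappa\mu$, that is, with $\Psi(t)=0$. Since $\Psi(0)\ge0$, (11) shows that $\Psi$ has exactly one root $\tau\ge0$. This proves Step 1. At that root, (9) reads

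$$\alpha:=\alpha(\mathbf w)=\Theta(\tau)+\tau\mu-\kappa\mu^2=\Theta(\tau).$$

**The deviations.** The weak law of large numbers would suffice for the threshold. To obtain the stated rate, note that each term $X$ of $H(t)$ or $M(t)$ is a function of one Gaussian scalar, and is either 1-Lipschitz or $\{0,1\}$-valued. Let $X'$ be an independent copy, so that $|X-X'|\le|Z-Z'|$ or $|X-X'|\le1$. For real $\xi$, Jensen's inequality and symmetry give

$$\mathbb Ee^{\xi(X-\mathbb EX)}\le\mathbb E\cosh\big(\xi(X-X')\big)\le e^{\xi^2}.$$

Apply Markov's inequality with $\xi=\pm c\epsilon/4$. For either sum, a deviation of at least $c\epsilon n/2$ from the mean in a given direction has probability at most $\delta$.

**Part (i).** Take $t=\tau-\epsilon/2$. If $t<0$, then (11) gives $1=\Theta(0)\le\alpha+\tau<\alpha+\epsilon$. In that case $m>n$, and success is almost sure. Otherwise, (11) gives

$$\mathbb EH(t)\ge c\epsilon n/2,\qquad\mathbb EM(t)\le(\alpha+\epsilon/2)n\le m-\epsilon n/2.$$

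By Theorems 3.1 and 3.2 and Lemma 4.1,

$$P(\text{failure})\le2P(V>m)\le2P\big(H(t)\le0\big)+2P\big(M(t)>m\big)\le4\delta.$$

**Part (ii).** Take $t=\tau+\epsilon/2$. Now (11) gives $\mathbb EH(t)\le-c\epsilon n/2$ and $\mathbb EM(t)\ge m+1+\epsilon n/2$. Hence

$$P(\text{success})\le P(V\le m)\le P\big(H(t)>0\big)+P\big(M(t)\le m+1\big)\le2\delta.\qquad∎$$

## 5. RESULTS

**Comparison with previous work:** The argument of [1] follows Stojnic [7] in estimating a Gaussian width through a dual program and order statistics. The distance bound of Chandrasekaran et al. [8] shortens that estimate considerably. Both versions still need the escape theorem [5], which was brought into sparse recovery in [6]. Its proof uses a min–max comparison of Gaussian processes and concentration for Lipschitz functions of many Gaussian variables. Here the proof of Theorem 3.1 replaces all of this, and it yields the converse at the same time. In [1], exactness of the threshold was inferred from numerical agreement with [4].

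The integral-geometric route is closer to ours. The law of $V$ is the sequence of conic intrinsic volumes of $C$, and (3) follows from the Crofton formula and the interlacing inequalities of [9]. The two factors in (7) are the classical internal and external angles [14]. Identity (7) itself is the subspace case of the face-by-face kinematic identity of [10,11]. Even with the elementary polyhedral treatment in those papers, that route has three stages, each of which we shorten.

1. The kinematic identity is proved there by transversality lemmas and repeated averaging over subgroups of the rotation group. Here it is read off from the least squares problem (5).
2. The Gauss–Bonnet relation converts that identity into an intersection probability. Here the sign of $\mathbf g^T\mathbf v$ does so, at the cost of a factor of two.
3. A Steiner formula, a concentration theorem and an estimate of the statistical dimension then locate $V$ [9]. Here Lemma 4.1 compares $V$ with a sum of independent indicators.

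The projection and face dimension in Lemma 4.1 appear, in other coordinates, in [12, Lemmas 3.2 and 3.3], where they are used for Monte Carlo estimation. The link between $\ell_1$ thresholds and soft thresholding is familiar from message passing [15]. For the unweighted problem with random support and signs, an iterative construction has recently reached the threshold for many non-Gaussian matrices [16], by a much longer argument.

**The optimal weights**

The known rule for choosing weights [12,17,18] follows quickly. Suppose that $0<\beta_i<1$ for all $i$, and let $a_i>0$ be the unique zero of the decreasing function $\psi_i$. Put $G_i(a)=q_i(a)-a\psi_i(a)$. By (10), $G_i'=-2\psi_i$, so $G_i$ is smallest at $a_i$. Therefore

$$\alpha(\mathbf w)=\Theta(\tau)-\tau\Psi(\tau)=\sum_i\gamma_iG_i(\tau w_i)\ \ge\ \sum_i\gamma_iq_i(a_i).$$

Equality holds when $\mathbf w$ is proportional to $(a_1,\dots,a_u)$, because then $\tau w_i=a_i$. So each optimal weight solves a scalar equation involving only $\beta_i$.

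### 5.1. Conclusion

For Gaussian measurements, the threshold of [1] is the fraction $\sum_i\gamma_i\theta_i$ of coordinates left by soft thresholding, and proving this takes only least squares and sums of independent variables. The method relies on the descent cone being polyhedral, whereas Gordon's theorem applies to arbitrary sets. We have not tried to optimize the constant in the exponent.
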